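# The consistency range of ℓ₀-regularized subnetwork extraction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimator that extracts subnetworks from a matrix of edge-level statistics by maximizing $\log\|\mathbf U\|_1-\lambda_0\log\|\mathbf U\|_0$ over all partitions of $n$ nodes. The weights are independent, lie in $[0,1]$, and have mean $\mu_1$ inside subnetworks and $\mu_0<\mu_1$ elsewhere. We assume that the subnetworks cover between $n^{1+\eta}$ pairs and a fraction $1-\eta$ of all pairs, that their expected total weight is at least $n\log^4n$, and that $\mu_1\le1-\eta$. Their number and sizes are otherwise arbitrary, and background nodes are allowed. We give an explicit interval of $\lambda_0$ on which the estimator is consistent. If the noise can come close to 1, both endpoints are sharp, and a closed-form data-driven $\lambda_0$ attains the best threshold available to any tuning rule. For fixed weight distributions, under size and support conditions, we also find a sharp criterion and the error exponent for exact recovery. These results correct and strengthen the consistency theorem of Chen, Wu and Hong (2019). In their setting the data-driven estimator misassigns no node, with high probability, whenever $\mu_1>\mu_0$.

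*Keywords:* exact recovery, ℓ₀ norm regularization, resolution limit, subnetwork detection, tuning parameter

## 1 Introduction

A connectome study produces one association statistic for each pair of brain regions, and a common goal is to find groups of regions in which large statistics concentrate. The GLEN method of Chen, Wu and Hong (2019) partitions the nodes so as to cover much weight with few pairs. A tuning parameter $\lambda_0$ balances the two aims, and the same objective selects the number of subnetworks.

Their Theorem 1 concerns $\lambda_0=1/2$ and a fixed number of subnetworks with proportions $\pi_1,\dots,\pi_C$. It asserts that $o_p(n_{\min})$ nodes are misassigned, where $n_{\min}$ is the smallest subnetwork size, provided that

$$\frac{\mu_1}{\mu_0}>1+\sqrt{1+\frac{\pi_{\min}^2}{\sum_c\pi_c^2}}.\tag{1}$$

The approach has been developed further by Wu et al. (2022) and Chen et al. (2024), and Lu et al. (2023) state a bipartite analogue under a condition of the same form. For other estimators, block model theory provides optimal rates and recovery conditions (Abbe and Sandon, 2015; Chen and Xu, 2016; Zhang and Zhou, 2016; Xu et al., 2020). Gösgens and Dreveton (2025) allow unknown, arbitrary community sizes when the noise graph is very sparse. Those results do not describe the ℓ₀ estimator. To our knowledge, neither a sharp consistency condition nor an optimal tuning rule is known for it.

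In this article we supply both, for independent bounded weights under Condition 1 below. The sharpness statements in the first and third items also use Condition 2.

- Theorem 1 determines the values of $\lambda_0$ that give consistency. It allows polynomially many subnetworks, unequal sizes, background nodes and sparse weights.
- Theorem 2 replaces $o_p(n_{\min})$ errors by no errors, when $\mu_0/\mu_1$ stays below 1 and the subnetworks are not too small. For fixed weight distributions it gives a sharp size criterion and an error exponent.
- Theorem 3 shows that a value of $\lambda_0$ computed from the average weight attains the best threshold over all values of $\lambda_0$.

One consequence is that (1) is not sufficient. The correct threshold at $\lambda_0=1/2$ is $1+(\sum_c\pi_c^2)^{-1/2}$, and data-driven tuning lowers it to 1 (Corollary 1).

## 2 Methods

### 2.1 Background

The node set $V=\{1,\dots,n\}$ consists of disjoint subnetworks $V_1,\dots,V_C$ of sizes $n_c\ge2$ and a possibly empty background $V_0$. The true partition $P^\star$ has blocks $V_1,\dots,V_C$ and a singleton for each background node.

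For a partition $P$, let $E(P)$ be the set of pairs lying in a common block, and put

$$m(P)=|E(P)|,\qquad W(P)=\sum_{ij\in E(P)}w_{ij}.$$

These are the quantities $\|\mathbf U\|_0$ and $\|\mathbf U\|_1$ of GLEN. The weights $w_{ij}\in[0,1]$ are independent. Their law is $f_1$ on $E(P^\star)$ and $f_0$ on the remaining *null pairs*, with means $\mu_1>\mu_0$. The laws and $P^\star$ may depend on $n$. Write

$$M=m(P^\star),\qquad N=\binom n2,\qquad q=\frac MN,\qquad\bar\mu=q\mu_1+(1-q)\mu_0.$$

With $\gamma=1-\lambda_0\in[0,1]$, the estimator is

$$\hat P_\gamma\in\arg\max_{P:\,m(P)\ge1}F(P),\qquad F(P)=W(P)\,m(P)^{\gamma-1}.$$

Our conclusions apply to every maximizer. The edge-level loss is

$$d(P)=|E(P)\,\triangle\,E(P^\star)|/M,$$

so $d\to0$ means that the false discovery and false negative proportions both vanish. "With high probability" (w.h.p.) means with probability tending to one. Inequalities are asserted for large $n$.

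**Condition 1.** For a fixed $\eta\in(0,1)$,
$$\mu_1\le1-\eta,\qquad n^{1+\eta}\le M\le(1-\eta)N,\qquad\mu_1M\ge n\log^4n.$$

**Condition 2.** For each fixed $u<1$, $n f_0((u,1])\to\infty$.

Condition 2 is used only in converse statements. It holds for a fixed $f_0$ whose support contains 1, and for Bernoulli weights with $n\mu_0\to\infty$.

### 2.2 Consistency of ℓ₀ norm regularization

The estimator is governed by two numbers:

$$\gamma_-=\frac{\log(1/\mu_1)}{\log(2M/n)},\qquad\gamma_+=\frac{\log(\mu_1/\bar\mu)}{\log(N/M)}.$$

At $\gamma_-$, the expected score of $P^\star$ equals the score of $n/2$ disjoint pairs of weight 1. At $\gamma_+$, it equals the expected score of the one-block partition $\{V\}$.

For a fixed partition, write $\bar W(P)=\mathbb EW(P)$ and $\bar F(P)=\mathbb EF(P)$. Let $T=\bar F(P^\star)=\mu_1M^\gamma$.

**Lemma 1.** *Suppose $0<q<1$. If $u=m(P)/M>0$, then*
$$\bar F(P)\le T\min\{u^\gamma,u^{\gamma-\gamma_+}\}.$$
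*Moreover, $\bar F(\{V\})=Tq^{\gamma_+-\gamma}$ and $1-\mu_0/\bar\mu\le\gamma_+\le1-\mu_0/\mu_1$.*

*Proof.* The bound $\bar W(P)\le\mu_1m(P)$ settles the case $u\le1$. Put $r=\mu_0/\mu_1$ and $\phi(x)=\log\{r+(1-r)e^{-x}\}$. For $u>1$,
$$\bar W(P)\le\mu_1M+\mu_0\{m(P)-M\}=\mu_1m(P)e^{\phi(\log u)}.$$
The function $\phi$ is convex, $\phi(0)=0$, and its chord over $[0,\log(1/q)]$ has slope $-\gamma_+$. Hence $e^{\phi(\log u)}\le u^{-\gamma_+}$, with equality throughout for $\{V\}$. The slope of the chord lies between the endpoint derivatives, which are $-(1-r)$ and $-(1-\mu_0/\bar\mu)$. □

For a set $E$ of pairs, let $H_s(E)=\sum_{ij\in E}(w_{ij}-s)$. The criterion $H_s(E(P))$ is the constant Potts model of Traag et al. (2011). The next lemma is the tangent-line argument of Kawase and Miyauchi (2018, Section 3.1), applied to partitions.

**Lemma 2.** *If $0<\gamma<1$, then $\hat P=\hat P_\gamma$ maximizes $H_{\hat t}(E(P))$ over all partitions, where $\hat t=(1-\gamma)W(\hat P)/m(\hat P)$.*

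*Proof.* By optimality and the concavity of $x^{1-\gamma}$,
$$W(P)\le F(\hat P)\,m(P)^{1-\gamma}\le W(\hat P)+\hat t\,\{m(P)-m(\hat P)\}.\qquad\square$$

Let $h_n=(\log n)^{-1/2}$.

**Theorem 1** (Consistency range)**.** *Assume Condition 1 and fix $\varepsilon\in(0,1)$. Each statement holds w.h.p., simultaneously for all $\gamma\in[0,1]$ in the indicated range.*

*(i) If*
$$(1+h_n/2)\,\gamma_-\le\gamma\le(1-\varepsilon)\,\gamma_+,\tag{2}$$
*then, for a constant $K=K(\eta,\varepsilon)$,*
$$d(\hat P_\gamma)\le\frac K\gamma\sqrt{\frac{n\log n}{\mu_1M}}=o(1).$$

*(ii) If $\gamma\ge\max\{(1+\varepsilon)\gamma_+,(1-\varepsilon)\gamma_-\}$, then $d(\hat P_\gamma)>\varepsilon\eta/4$.*

*(iii) If Condition 2 holds and $\gamma\le(1-\varepsilon)\gamma_-$, then $d(\hat P_\gamma)>\varepsilon\eta/4$.*

Thus, under both conditions and away from the endpoints, the estimator is consistent exactly when $\gamma_-<1-\lambda_0<\gamma_+$. The number and sizes of the subnetworks enter only through $M$. This theorem and the results of the next two subsections are proved in the Supplementary Materials.

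### 2.3 Exact recovery of subnetworks

Let $\mathcal S$ be the event that each of $V_1,\dots,V_C$ is a block of every maximizer. If $V_0=\emptyset$, it says that $P^\star$ is the unique maximizer. Let $\sigma_1^2$ be the variance of $f_1$, and define
$$I_k(s)=\sup_{\theta\in\mathbb R}\{\theta s-\log\mathbb E_{f_k}e^{\theta w}\},\qquad k=0,1.$$

**Theorem 2** (Exact recovery)**.** *Assume Condition 1 and $\mu_0\le(1-\eta)\mu_1$. Let the deterministic sequence $\gamma$ satisfy (2) and*
$$n_{\min}\,\gamma\,\mu_1^\kappa/\log n\to\infty,\tag{3}$$
*where $\kappa=1$ if $V_0=\emptyset$ and $\kappa=2$ otherwise. Then w.h.p. all blocks of $\hat P_\gamma$ contained in $V_0$ have $O(\mu_1^{-1}\log n)=o(n_{\min})$ nodes. In addition:*

*(a) If $n_{\min}\gamma^2\mu_1\ge5\log n$, then $\mathbb P(\mathcal S)\to1$.*

*(b) Suppose that the laws are fixed, $\sigma_1>0$ and $\gamma\to0$. Put*
$$Z_n(x)=\sum_{c=1}^Cn_c\exp\Big\{-x\,\frac{n_c\gamma^2\mu_1^2}{2\sigma_1^2}\Big\}.$$
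*If $Z_n(x)\to0$ for some fixed $x<1$, then $\mathbb P(\mathcal S)\to1$. If $Z_n(x)\to\infty$ for some fixed $x>1$, then $\mathbb P(\mathcal S)\to0$.*

*(c) Suppose that the laws and $\gamma$ are fixed. Then $\mathbb P(\mathcal S^c)\le e^{-c_0n_{\min}}$ for some $c_0>0$. If also $1\in\operatorname{supp}f_0$ and $0\in\operatorname{supp}f_1$, then, with $t=\lambda_0\mu_1$,*
$$\mathbb P(\mathcal S^c)\le\exp\big[-(1+o(1))\,n_{\min}\min\{I_0(t),I_1(t)\}\big].$$
*Equality holds when $V_0\ne\emptyset$ or $I_1(t)\le I_0(t)$.*

### 2.4 Choice of the tuning parameter

The endpoints in (2) depend on unknown quantities, but a point between them can be estimated without knowing either one. Let $\bar w$ be the average of all $N$ weights, and define
$$\hat\gamma=\min\Big\{1,\ (1+h_n)\frac{\log(1/\bar w)}{\log(n-1)}\Big\},\qquad\gamma_0=\frac{\log(1/\bar\mu)}{\log(n-1)}.$$

**Theorem 3** (Optimal tuning)**.** *Assume Condition 1 and fix $\varepsilon\in(0,1)$.*

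*(i) If $\gamma_+\ge(1+\varepsilon)\gamma_-$, then $d(\hat P_{\hat\gamma})\to0$ in probability. If also $\mu_0\le(1-\eta)\mu_1$ and (3) holds for $\gamma_0$, then Theorem 2(a),(b) and the bound on background blocks hold for $\hat P_{\hat\gamma}$, with $\gamma_0$ in place of $\gamma$.*

*(ii) If $\gamma_+\le(1-\varepsilon)\gamma_-$ and Condition 2 holds, then w.h.p. $d(\hat P_\gamma)>\varepsilon\eta/8$ for all $\gamma\in[0,1]$. Hence no rule for choosing $\lambda_0\in[0,1]$ is consistent, even one that uses $P^\star$.*

The inequality $\gamma_-<\gamma_+$ is equivalent to $\gamma_-<\gamma_0$. This has the form of the log-density comparison of Bhaskara et al. (2010), with $2M/n$ in the role of the subgraph size.

We now return to the setting of Chen, Wu and Hong (2019).

**Corollary 1.** *Let $f_0,f_1$ be fixed densities on $[0,1]$ with $\mu_1>\mu_0$. Let $V_0=\emptyset$, and let the sizes be multinomial with fixed positive probabilities $\pi_1,\dots,\pi_C$, $C\ge2$. Put $\tau=1+(\sum_c\pi_c^2)^{-1/2}$.*

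*(i) If $\mu_1>\tau\mu_0$, then $\hat P_{1/2}=P^\star$ with probability at least $1-e^{-c_0n}$, for some $c_0>0$.*

*(ii) If $\mu_1<\tau\mu_0$, then $\hat P_{1/2}=\{V\}$ w.h.p.*

*(iii) For every $\mu_1>\mu_0$, $\hat P_{\hat\gamma}=P^\star$ w.h.p.*

Since $\sum_c\pi_c^2+\pi_{\min}^2<1$, the right side of (1) is always smaller than $\tau$. Their Theorem 1 therefore fails as stated between these two values. Its additional eigenvalue condition holds here, because the nonzero eigenvalues of the block mean matrix have order $n$. The gap in its proof is the passage from one merger to several. Merging two subnetworks can lower the score while merging all of them raises it.

The data-driven rule also reports no structure in pure noise.

**Proposition 1.** *Let the weights be independent in $[0,1]$ with a common mean $\mu\in[n^{-1+\eta},1-\eta]$. Then w.h.p. $\hat\gamma<1$ and $\hat P_\gamma=\{V\}$ for all $\gamma\in[\hat\gamma,1)$.*

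The null result of Chen, Wu and Hong (2019, Theorem 2) treats structures with $O(\log n)$ subgraphs. Proposition 1 covers all partitions.

## 3 Examples

### 3.1 Four equal subnetworks

Take $\mu_1=0.5$ and $\mu_0=0.2$. The ratio $2.5$ exceeds the value $1+\sqrt{5/4}\approx2.12$ in (1), but $\tau=3$. At $\lambda_0=1/2$, the true partition scores asymptotically $0.25\sqrt N$, while $\{V\}$ scores $0.275\sqrt N$. Forbidding the one-block partition does not help, because isolating one node changes its score by a factor $1+O(1/n)$. The choice $\lambda_0=1-\hat\gamma$ recovers all four subnetworks w.h.p.

### 3.2 Many subnetworks

Fix the laws, with $\mu_1<1$ and $1\in\operatorname{supp}f_0$. Suppose $M=n^{\alpha+o(1)}$, where $1<\alpha<2$. Then
$$\gamma_-\sim\frac{\log(1/\mu_1)}{(\alpha-1)\log n},\qquad\gamma_+\sim\frac{\log(\mu_1/\mu_0)}{(2-\alpha)\log n}.$$
Every fixed $\lambda_0\in[0,1]$ fails, by Theorem 1. By Theorem 3, the data-driven choice is consistent if
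$$\alpha>1+\frac{\log\mu_1}{\log\mu_0},$$
and no choice is consistent under the reverse strict inequality. For instance, with $\mu_1=1/2$ and $\mu_0=1/32$, it exactly recovers a partition into $n^{\zeta+o(1)}$ equal subnetworks for every fixed $0<\zeta<4/5$.

### 3.3 One small subnetwork

Fix the laws, with $\sigma_1>0$ and $\mu_0>0$, and assume Condition 1 and $\gamma_+\ge(1+\varepsilon)\gamma_-$. Suppose that all subnetworks but one have at least $n^\eta$ nodes, and that the last has size
$$n_{\min}\sim b\cdot\frac{4\sigma_1^2}{(\mu_1\log\bar\mu)^2}\,\log^2n\,\log\log n,\qquad b>0.$$
With $\gamma_0$ in place of $\gamma$, we get $Z_n(x)=(\log n)^{2(1-xb)+o(1)}+o(1)$ for $x>0$. So $\hat P_{\hat\gamma}$ achieves exact recovery w.h.p. if $b>1$, and w.h.p. does not if $b<1$.

### 3.4 Sparse binary weights

Take two equal subnetworks, no background, and Bernoulli weights with $\mu_1=n^{-\zeta}$ and $\mu_0=r\mu_1$, where $\zeta,r\in(0,1)$ are fixed. A fixed $\lambda_0$ gives exact recovery w.h.p. if
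$$\zeta<1-\lambda_0<\log_2\frac2{1+r}.$$
It is inconsistent if either inequality is strictly reversed.

## 4 Discussion

The ℓ₀ objective can fail in two ways. Under a weak penalty the whole network outscores the true partition, and under a strong penalty a matching of large noise weights does. Under Conditions 1 and 2, these two competitors determine the consistency range. When the range is empty, the objective has a resolution limit, comparable to that of modularity (Fortunato and Barthélemy, 2007), which tuning cannot remove.

The thresholds describe this estimator and are not lower bounds for all procedures. Like the theorem that they replace, they concern the global maximizer and independent bounded weights. We make no claim about the cost of optimization or about the spectral algorithm used to approximate it. The tuning rule is asymptotic, and we have not assessed it at the size of a typical brain atlas.

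## SUPPLEMENTARY MATERIALS

### A1. Concentration bounds

Let $S$ be a sum of independent $[0,1]$ variables with mean $\nu$. Chernoff's inequality bounds $\mathbb P(S\ge x)$ for $x\ge\nu$, and $\mathbb P(S\le x)$ for $0\le x\le\nu$, by
$$\exp\{-x\log(x/\nu)+x-\nu\}\le\exp\{-(\sqrt x-\sqrt\nu)^2\}.\tag{4}$$
The inequality in (4) follows from $\log(x/\nu)\ge2(1-\sqrt{\nu/x})$. There are at most $n^n$ partitions, so the event
$$\mathcal G=\Big\{\big|\sqrt{W(P)}-\sqrt{\bar W(P)}\big|\le\sqrt{2n\log n}\ \text{ for all }P\Big\}$$
has probability at least $1-2n^{-n}$.

Put $R=n\log^4n$ and $\xi=(\log n)^{-3/2}$. On $\mathcal G$,
$$\max\{W(P),\bar W(P)\}\ge R/2\quad\Longrightarrow\quad W(P)=e^{O(\xi)}\,\bar W(P).\tag{5}$$

**Lemma 3.** *Fix $\delta\in(0,1/2)$. Let $B$ be a set of $b$ nodes, and suppose that $\mathbb P\{H_s(E)<0\}\le e^{-I|E|}$ for every set $E$ of pairs in $B$. Assume $b\ge4/\delta$ and $bI\ge4/\delta$. Outside an event of probability at most $3be^{-(1-\delta)bI}$, the set $X$ of pairs separated by any partition of $B$ satisfies $H_s(X)\ge0$.*

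*Proof.* The sum $H_s(X)$ is half the total of $H_s$ over the cuts defined by the individual blocks. It therefore suffices to treat cuts.

Put $z=be^{-(1-\delta)bI}$. We may assume $z\le1/2$. Cuts whose smaller side has $k\le\delta b$ nodes contribute at most $\sum_{k\ge1}z^k\le2z$ to a union bound. The others contribute at most $2^be^{-\delta b^2I/2}\le e^{-bI}\le z$. □

We also use two classical facts about the average $\bar X_k$ of $k$ independent variables with a fixed bounded law, of mean $\mu$, variance $\sigma^2>0$ and rate function $I$ (Dembo and Zeitouni, 1998, Theorems 2.2.3 and 3.7.1).

- *Cramér's theorem.* If $s\ne\mu$ is interior to the convex hull of the support, the tail of $\bar X_k$ beyond $s$ has probability $e^{-(1+o(1))kI(s)}$. The function $I$ is continuous on this interior, and $I(\mu-v)\sim v^2/(2\sigma^2)$ as $v\to0$.
- *Moderate deviations.* If $v\downarrow0$ and $kv^2\to\infty$, then $\log\mathbb P(\bar X_k\le\mu-v)\sim-kv^2/(2\sigma^2)$.

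### A2. Proof of Theorem 1

We work on $\mathcal G$. Condition 1 gives $\gamma_-\ge\eta/\log n$, so $\xi=o(\gamma)$ uniformly in parts (i) and (ii).

*Part (i).* Since $M\ge n^{1+\eta}$,
$$\frac{\log(2M/n)}{\log(M/R)}=1+O\Big(\frac{\log\log n}{\log n}\Big)\le1+\frac{h_n}2.$$
The lower bound in (2) thus gives $T\ge R^\gamma$. Because $W(P)\le m(P)$, every partition satisfies $F(P)\le W(P)^\gamma$. Applying (5) to $P^\star$, we obtain
$$W(\hat P)^\gamma\ge F(\hat P)\ge F(P^\star)\ge e^{-O(\xi)}T\ge e^{-O(\xi)}R^\gamma.$$
Hence $W(\hat P)\ge R/2$. Now (5) applies to $\hat P$, and $\bar F(\hat P)\ge e^{-O(\xi)}T$.

Put $\hat m=m(\hat P)$ and $u=\hat m/M$. As $\gamma_+-\gamma\ge\varepsilon\gamma$, Lemma 1 gives $\bar F(\hat P)\le Te^{-\varepsilon\gamma|\log u|}$. Therefore $\gamma|\log u|=O(\xi)$.

Let $y$ be the number of null pairs in $E(\hat P)$. Then
$$\mu_1-(\mu_1-\mu_0)\frac y{\hat m}=\frac{\bar W(\hat P)}{\hat m}=\frac{\bar F(\hat P)}{\hat m^\gamma}\ge\mu_1e^{-O(\xi)}.\tag{6}$$
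Since $1-\mu_0/\mu_1\ge\gamma_+\ge\gamma$, we get $y/\hat m=O(\xi/\gamma)$. It follows that
$$d(\hat P)=\frac{M-\hat m+2y}M=O(\xi/\gamma)=o(1).$$

In particular, $\bar W(\hat P)\sim\mu_1M$. On $\mathcal G$, the relative errors of $W(\hat P)$ and $W(P^\star)$ are then $O(\sqrt{n\log n/(\mu_1M)})$. Repeating the argument with this quantity in place of $\xi$ gives the stated rate.

For later use, (5) and (6) also show that
$$\hat t=(1-\gamma)\mu_1e^{O(\xi)}=\mu_1\{1-\gamma+o(\gamma)\}.\tag{7}$$

*Part (ii).* Put $\rho=\varepsilon\eta/4$. If $d(P)\le\rho$, then $M/2\le m(P)\le(1+\rho)M$. Using $\bar W(P)\le\mu_1m(P)$ and the definition of $\mathcal G$, we find that for every $\gamma\in[0,1]$,
$$F(P)\le Te^{\rho\gamma+O(\xi)}.\tag{8}$$
On the other hand, $\gamma-\gamma_+\ge\varepsilon\gamma/2$ and $\log(1/q)\ge\eta$. Lemma 1 and (5) give $F(\{V\})\ge Te^{2\rho\gamma-O(\xi)}$, which exceeds (8).

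*Part (iii).* Fix $v$ with $(1-\eta)^{\varepsilon/2}<v<1$, and let $p=f_0((v,1])$. Call a null pair *heavy* if its weight exceeds $v$.

We first show that w.h.p. there are at least $\eta n/8$ disjoint heavy pairs. If there are not, the endpoints of a maximal matching form a set of at most $\eta n/4$ nodes that meets every heavy pair. At least $\eta N/2$ null pairs avoid any such set. This event therefore has probability at most $2^ne^{-p\eta N/2}$, which tends to zero by Condition 2.

The partition into these heavy pairs and singletons has score at least $v(\eta n/8)^\gamma$. Since $\gamma\le\log(1/\mu_1)/(\eta\log n)$, this is at least $v\mu_1^{\varepsilon/2}n^\gamma$.

The assumption $\gamma\le(1-\varepsilon)\gamma_-$ gives $T\le\mu_1^\varepsilon(n/2)^\gamma$. As $e^\rho<2$, (8) bounds the score of any partition with $d\le\rho$ by $(1+o(1))\mu_1^\varepsilon n^\gamma$. This is smaller than the score of the matching, because $\mu_1^{\varepsilon/2}\le(1-\eta)^{\varepsilon/2}<v$. □

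### A3. Exact recovery for the linearized objective

Assume the hypotheses of Theorem 2. Fix $0<\delta<\varepsilon/4$ and put
$$t=(1-\gamma)\mu_1,\qquad\Delta=\delta\gamma\mu_1,\qquad\beta=\delta\Delta n_{\min}/4.$$
Let $\theta>0$ be a constant, and let $I,J>0$ satisfy
$$\mathbb P\{H_{t+2\Delta}(E)<0\}\le e^{-I|E|}\ \text{ for all }E\subseteq E(P^\star),\qquad\mathbb E_{f_0}e^{\theta(w-t+\Delta)}\le e^{-J}.\tag{9}$$
We require $n_{\min}I\to\infty$ and that $J/\mu_1$ stay bounded away from zero.

One valid choice, with $c_1=\eta\varepsilon/2$, is
$$I=(1-2\delta)^2\gamma^2\mu_1/4,\qquad\theta=c_1/2,\qquad J=c_1^2\mu_1/4.\tag{10}$$
The bound involving $I$ follows from (4), and $n_{\min}I\to\infty$ follows from (3) and $\gamma\ge\eta/\log n$. For $J$, Lemma 1 and (2) give
$$t-\Delta-\mu_0\ge(\mu_1-\mu_0)\{1-(1+\delta)(1-\varepsilon)\}\ge c_1\mu_1,$$
and we combine this with $\log\mathbb E_{f_0}e^{\theta w}\le\mu_0(e^\theta-1)\le\mu_0(\theta+\theta^2)$.

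By (3), both $\beta/\log n$ and $n_{\min}J/\log n$ tend to infinity. If $V_0\ne\emptyset$, so does $\beta J/\log n$.

**Lemma 4.** *Outside an event of probability at most*
$$3\sum_{c=1}^Cn_ce^{-(1-\delta)n_cI}+4n^2e^{-(1-\delta)n_{\min}J}+e^{-\theta\beta^2/4}+2e^{-J\beta^2/5}\,\mathbf 1\{V_0\ne\emptyset\},\tag{11}$$
*every maximizer of $H_s(E(P))$, for every $s\in[t-\Delta,t+\Delta]$, has $V_1,\dots,V_C$ among its blocks.*

The proof uses a Chernoff and counting argument, as in Chen and Xu (2016) and Zhang and Zhou (2016). The extra difficulty here is that an unrestricted maximizer also forms clusters in the background. We therefore compare it with a partition that keeps those clusters.

*Proof.* For a partition $P$, let $X(P)=E(P^\star)\setminus E(P)$. Let $Y(P)$ be the set of null pairs in $E(P)$ with an endpoint outside $V_0$. Compare $P$ with the partition consisting of $V_1,\dots,V_C$ and the restriction of $P$ to $V_0$. If $P$ is a maximizer, then
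$$H_s(Y(P))\ge H_s(X(P)).\tag{12}$$

*Step 1: separated true pairs.* If a block contains at least $(1-\delta)n_c$ nodes of $V_c$, call its intersection with $V_c$ the *core* of $V_c$. Each subnetwork has at most one core. A node outside $V_0$ that lies in no core is a *stray*. Let $a$ be the number of strays.

Each stray is separated from at least $\delta n_{\min}$ nodes of its own subnetwork, so $|X(P)|\ge\delta n_{\min}a/2$. Apply Lemma 3 to each $V_c$ at level $t+2\Delta$. Outside an event whose probability is at most the first term of (11), all $P$ and all $s\le t+\Delta$ satisfy
$$H_s(X(P))\ge\Delta|X(P)|\ge2\beta a.\tag{13}$$

*Step 2: blocks with a background majority.* This step is vacuous if $V_0=\emptyset$. If more than half of a set of $k$ nodes lies in $V_0$, then at least $k(k-1)/4$ of its pairs meet $V_0$, and all these pairs are null.

Let $\mathcal B$ be the event that, for every such set with $k\ge\beta$, these pairs have $H_{t-\Delta}<0$. By (9),
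$$\mathbb P(\mathcal B^c)\le\sum_{k\ge\beta}n^ke^{-Jk(k-1)/4}\le2e^{-J\beta^2/5}.\tag{14}$$
On $\mathcal B$, a block of a maximizer $P$ with a background majority has fewer than $\beta$ nodes. Otherwise, isolating its background nodes would increase the objective. As $\beta<(1-\delta)n_{\min}$, such a block contains no core.

Break all these blocks into singletons, and call the result $Q$. It has the same cores and strays as $P$. It is also *reduced*, meaning that no block with two or more nodes has a background majority. Each pair in $Y(P)\setminus Y(Q)$ contains a stray, and each stray lies in fewer than $\beta$ of these pairs. Therefore
$$H_s(Y(P))\le H_{t-\Delta}(Y(Q))+\beta a.\tag{15}$$

*Step 3: counting reduced partitions.* Regard each core, and each node outside the cores, as one *unit*. For a reduced partition $Q$, let $j$ be the sum, over blocks containing a core, of the number of units minus one.

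In such a block, fix one core. Every other unit in the block is disjoint from the subnetwork of that core, so
$$|Y(Q)|\ge(1-\delta)n_{\min}j.$$
The nonsingleton blocks without a core contain at most $2a$ nodes in total.

The strays can be chosen in at most $n^a$ ways, and they determine the cores. The partition is then specified by at most $2a+j$ pairs of nodes that link units. Hence there are at most $n^{5a+2j}$ reduced partitions with given $(a,j)$. For each of them, (9) gives
$$\mathbb P\{H_{t-\Delta}(Y(Q))\ge\beta a\}\le e^{-\theta\beta a-(1-\delta)n_{\min}Jj}.$$
If $j=0$ and $a\ge1$, then $|Y(Q)|<2a^2$, so this event is possible only when $a>\beta/2$. The union of these events over $a+j\ge1$ has probability at most
$$\sum_{a\ge0}(n^5e^{-\theta\beta})^a\sum_{j\ge1}\big(n^2e^{-(1-\delta)n_{\min}J}\big)^j+\sum_{a>\beta/2}(n^5e^{-\theta\beta})^a.$$
This is bounded by the second and third terms of (11).

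*Step 4: conclusion.* Outside the exceptional events, suppose that a maximizer $P$ yields a reduced partition $Q$ with $a+j\ge1$. Step 3 and (15) give $H_s(Y(P))<2\beta a$, which contradicts (12) and (13).

Thus $a=j=0$, and each $V_c$ is a block of $Q$. Blocks containing cores were not changed in Step 2, so each $V_c$ is a block of $P$. □

### A4. Proof of Theorem 2

On $\mathcal G$, Lemma 2 and (7) show that $\hat P_\gamma$ maximizes $H_{\hat t}$ with $|\hat t-t|\le\Delta$. Hence $\mathbb P(\mathcal S^c)$ is at most (11) plus $2n^{-n}$. The last three terms of (11) tend to zero.

The sum in (14) still tends to zero if it starts at $k\ge16J^{-1}\log n$. With the choice (10), the argument of Step 2 then gives the stated bound on background blocks.

We write $H_s(i,A)=\sum_{l\in A\setminus\{i\}}(w_{il}-s)$. On $\mathcal G$,
$$H_{t-\Delta}(i,V_c)<0\ \text{ for some }c\ge1,\ i\in V_c\quad\Longrightarrow\quad\mathcal S\text{ fails},\tag{16}$$
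because isolating $i$ would increase $H_{\hat t}$ for any partition with $V_c$ as a block.

*Part (a).* With (10), the first term of (11) is at most
$$3n\exp\{-\tfrac54(1-\delta)(1-2\delta)^2\log n\}.$$
This tends to zero for small $\delta$.

*Part (b), sufficiency.* Chernoff's inequality allows us to take
$$I=I_1(t+2\Delta)\sim(1-2\delta)^2\gamma^2\mu_1^2/(2\sigma_1^2)$$
in (9). Given $x<1$, the first term of (11) is at most $3Z_n(x)$ when $\delta$ is small.

*Part (b), necessity.* We decouple the nodes by passing to subsets, as in Abbe et al. (2016). Choose $A_c\subset V_c$ with $|A_c|=\lceil\delta n_c\rceil$. For $i\in A_c$, put
$$D_i=H_{\mu_1}(i,A_c),\qquad O_i=H_{\mu_1}(i,V_c\setminus A_c).$$
The variables $O_i$ are mutually independent, and are independent of all the $D_i$. If
$$D_i\le\Delta n_c\quad\text{and}\quad O_i\le-(1+2\delta)\gamma\mu_1n_c,\tag{17}$$
then $H_{t-\Delta}(i,V_c)=D_i+O_i+(n_c-1)(1+\delta)\gamma\mu_1<0$.

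Let $p_c$ be the probability of the second inequality in (17). We have $\gamma\to0$ and $n_{\min}\gamma^2\to\infty$. The moderate deviation estimate applies along every sequence of indices $c$, so, uniformly in $c$,
$$-\log p_c\sim\frac{(1+2\delta)^2}{1-\delta}\cdot\frac{n_c\gamma^2\mu_1^2}{2\sigma_1^2}.$$
Given $x>1$ with $Z_n(x)\to\infty$, a small $\delta$ gives $\Sigma:=\sum_c|A_c|p_c\ge\delta Z_n(x)\to\infty$.

Chebyshev's inequality gives $\mathbb P(D_i>\Delta n_c)\le1/(\Delta^2n_{\min})\to0$. By Markov's inequality, the sum of $p_c$ over the nodes that satisfy the first inequality in (17) is w.h.p. at least $\Sigma/2$. Conditionally on such values of the $D_i$, some node satisfies both inequalities with probability at least $1-e^{-\Sigma/2}$. Now apply (16).

*Part (c), upper bound.* Here $n_{\min}/\log n\to\infty$, and $\beta$ is a constant multiple of $n_{\min}$. Thus $\mathbb P(\mathcal G^c)$ and the last two terms of (11) are smaller than $e^{-Kn_{\min}}$ for every fixed $K$. The choice (10) gives the first assertion.

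Under the support assumptions, take $I=I_1(t+2\Delta)$ and $J=I_0(t-\Delta)$, with $\theta>0$ attaining the supremum that defines $I_0(t-\Delta)$. Letting $n\to\infty$ and then $\delta\to0$ proves the upper bound.

*Part (c), lower bound.* Let $V_c$ be a smallest subnetwork. Applying (16) and Cramér's theorem to one of its nodes gives
$$\mathbb P(\mathcal S^c)\ge e^{-(1+o(1))n_{\min}I_1(t-\Delta)}.$$

If there is a node $i\in V_0$, consider the event $H_{t+2\Delta}(i,V_c)>0$. It is disjoint from $\mathcal G\cap\mathcal B\cap\mathcal S$. Indeed, on the latter event the block of $i$ lies in $V_0$ and has fewer than $\beta$ nodes. Moving $i$ into $V_c$ would then increase $H_{\hat t}$ by more than $\Delta n_{\min}-\beta>0$. Cramér's theorem and (14) now give
$$\mathbb P(\mathcal S^c)\ge e^{-(1+o(1))n_{\min}I_0(t+2\Delta)}.$$
Letting $\delta\to0$ proves both cases of equality. □

### A5. Proof of Theorem 3

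*Part (i).* Since $(2M/n)(N/M)=n-1$,
$$\gamma_0=\omega\gamma_-+(1-\omega)\gamma_+,\qquad\omega=\frac{\log(2M/n)}{\log(n-1)}\in[\eta,1].$$
Consequently $\gamma_-\le\gamma_0\le(1-\eta\varepsilon/2)\gamma_+$.

On $\mathcal G$, (5) gives $\bar w=e^{O(\xi)}\bar\mu$. As $\log(1/\bar\mu)\ge\eta$ and $\gamma_+\le1$, it follows that
$$\hat\gamma=(1+h_n)\{1+O(\xi)\}\gamma_0.$$
Since $\xi=o(h_n)$, the value $\hat\gamma$ satisfies (2) with $\eta\varepsilon/4$ in place of $\varepsilon$. The proof of Theorem 1(i) holds on $\mathcal G$ simultaneously over that range. It gives consistency, and also $\hat t=\mu_1\{1-\gamma_0+o(\gamma_0)\}$.

Sections A3 and A4 use (2) only through (7) and the bounds $\eta/\log n\le\gamma\le(1-\varepsilon)\gamma_+$. They therefore apply to $\hat P_{\hat\gamma}$, with $\gamma_0$ in place of $\gamma$ and the smaller value of $\varepsilon$.

*Part (ii).* We have $(1+\varepsilon/2)\gamma_+\le(1-\varepsilon/2)\gamma_-$. Parts (ii) and (iii) of Theorem 1, applied with $\varepsilon/2$, thus cover all of $[0,1]$. □

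### A6. Proofs of Corollary 1 and Proposition 1

*Corollary 1.* Fixed densities on $[0,1]$ have $0<\mu_0<\mu_1<1$. Outside an exponentially unlikely event, every $n_c/n$ is within any prescribed fixed distance of $\pi_c$. We condition on such sizes. The bounds below are uniform over them, since the theorems apply to the least favorable sizes at each $n$.

Condition 1 holds, $\gamma_-\to0$, and $q$ is arbitrarily close to $\sum_c\pi_c^2$. Also,
$$\gamma_+>\tfrac12\iff\mu_1\sqrt q>\bar\mu\iff\mu_1/\mu_0>1+q^{-1/2}.$$
Part (i) now follows from Theorem 2(c). Part (iii) follows from Theorems 3(i) and 2(a), because $\gamma_+$ is bounded away from zero, $\gamma_0\asymp1/\log n$ and $n_{\min}\asymp n$.

In part (ii), $\gamma=1/2$ and $\gamma-\gamma_+$ is bounded below by a positive constant. On $\mathcal G$, $W(\hat P)\ge F(\{V\})^2\ge R$, so (5) applies to $\hat P$. Lemma 1 then gives
$$\{m(\hat P)/N\}^{\gamma-\gamma_+}\ge\bar F(\hat P)/\bar F(\{V\})\ge e^{-O(\xi)}.$$
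Hence $m(\hat P)\sim N$ and $\hat t=\bar\mu/2+o(1)$.

Lemma 1 also gives $\mu_0\ge(1-\gamma_+)\bar\mu$, so $\hat t<s<\mu_0$ for a fixed $s$. Apply Lemma 3 to $V$ with $I=(\sqrt{\mu_0}-\sqrt s)^2$, which (4) permits. W.h.p., every partition other than $\{V\}$ separates a set $X$ of pairs with $H_{\hat t}(X)\ge(s-\hat t)|X|>0$. Lemma 2 forces $\hat P=\{V\}$. □

*Proposition 1.* On $\mathcal G$,
$$(1+h_n/2)\frac{\log(1/\mu)}{\log(n-1)}\le\hat\gamma<1.$$
For $\gamma\in[\hat\gamma,1)$, we therefore have $\gamma\ge\eta/\log n$ and $\mu N^\gamma\ge R^\gamma$. Then $W(\hat P)^\gamma\ge F(\{V\})\ge e^{-O(\xi)}R^\gamma$, so $W(\hat P)\ge R/2$. By (5),
$$\hat t=(1-\gamma)\mu e^{O(\xi)}<s:=\mu\Big(1-\frac\eta{2\log n}\Big).$$
By (4), Lemma 3 applies to $V$ at level $s$ with $I=\mu\eta^2/(16\log^2n)$. Its exceptional probability tends to zero, because $n\mu\ge n^\eta$. As in the preceding proof, Lemma 2 forces $\hat P_\gamma=\{V\}$. □
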